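\documentclass[aps,pra,11pt,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{mathtools}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\Rna}{R^{\mathrm{na}}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\allowdisplaybreaks

\begin{document}

\title{Sharp laws for the advantage of adaptivity in quantum reading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much adaptive probing can raise the reading capacity of a finite family of finite-dimensional channels above that of non-adaptive protocols with arbitrary entangled probes. For jointly classical--quantum channels, adaptivity is known to be useless without an energy constraint, and Singh, Huang, and Wilde asked whether this remains true with one. It does not. For an average-energy budget above the ground energy, non-adaptive protocols are optimal for all such families if and only if the Hamiltonian is diagonal in the measured basis or the budget reaches its largest diagonal entry. Otherwise, the largest gain among families of capacity at most $L$ is $(\kappa+o(1))\log_2L$ as $L\to\infty$, where $\kappa>0$ is given by an explicit linear program. For suitable families probed by a growing number of spins in a transverse field, the non-adaptive capacity tends to zero while the adaptive capacity diverges. For arbitrary channels of input dimension $d$ without an energy constraint, we prove that the least non-adaptive capacity compatible with adaptive capacity at least $L$ is $\max_{0\le t<1}t[L+(d-1)\log_2(1-t)]$, up to $O(\log d)$ uniformly in $L$. In particular, a non-adaptive capacity of $O(\log d)$ allows an adaptive capacity of order $\sqrt{d\log d}$, and no more.
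\end{abstract}

\maketitle

\section{Introduction}

\subsection{Background and motivation}

Quantum reading is the retrieval of a classical message that has been written as a sequence of quantum channels, each taken from a fixed family called a memory cell~\cite{Pir11,PLGMB11}. The reader controls both the input and the output of every channel, and can therefore build each probe from the outputs collected so far. For this reason, Das and Wilde~\cite{DW19} defined the reading capacity with arbitrary adaptive operations. A basic question is how much these operations are worth.

Ref.~\cite{DW19} showed that they can raise the zero-error capacity from $0$ to at least $1/2$, using a pair of channels from~\cite{HHLW10}. We know of no published separation for the ordinary capacity, in which the error only has to vanish asymptotically. Such a separation must hold against every code and against probes entangled across cells, which are known to outperform independent probes~\cite{LP17}.

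In the other direction, Pascual Abraldes and Winter~\cite{PW26} proved that adaptivity does not increase the unconstrained capacity of jointly classical--quantum channels, that is, channels that all begin by measuring in one common basis. This agrees with the results on asymptotic discrimination of two such channels~\cite{WBHK20,SaHW22}. Singh, Huang, and Wilde~\cite{SHW26} derived computable bounds on the energy-constrained capacity and recovered the theorem of~\cite{PW26}. They left open whether adaptivity can help for jointly classical--quantum channels under an energy constraint.

\subsection{Summary of results}

We answer this question for every finite-dimensional Hamiltonian $H$ and every budget $E$ above its ground energy. Adaptivity helps for some jointly classical--quantum cell exactly when $H$ is not diagonal in the measured basis and $E$ is below its largest diagonal entry. Theorem~\ref{thm:cq} gives the size of the effect: the largest gain among cells of capacity at most $L$ grows as $\kappa_H(E)\log_2L$, with an explicit coefficient. If the off-diagonal entries of $H$ connect all $d$ basis states, the largest gain in this range of budgets is
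\begin{equation}
\tfrac{d-1}{2}\log_2L+O(1).
\end{equation}
It is thus unbounded already for a qubit probe. The alphabet and the output dimension of the extremal cells grow with $L$.

We next treat arbitrary cells of input dimension $d$ without an energy constraint. Theorem~\ref{thm:gen} determines the whole extremal trade-off between the adaptive and non-adaptive capacities, up to an additive $O(\log d)$. It yields an optimal exponential separation, $O(\log d)$ against order $\sqrt{d\log d}$. At fixed $d$, it shows that the largest gain is $(d-1)\log_2L+O(1)$.

Finally, we show that the energy-constrained capacity of a jointly classical--quantum cell can be almost entirely due to adaptivity when the input dimension is allowed to grow. Theorem~\ref{thm:spin} gives cells, probed by spins in a transverse field, whose non-adaptive capacity is arbitrarily small, although two rounds of probing achieve an arbitrarily large rate.

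Our adaptive protocols use the output of one cell as a key that opens another, an idea due to~\cite{HHLW10}. To affect a capacity, the key must be worth more as a probe than it is as a carrier of classical information. We arrange this with large sets of non-orthogonal keys, as in quantum fingerprinting~\cite{BCWW01,AL14}. The matching bounds replace the key by a coarse classical description that is fixed in the code. For Theorem~\ref{thm:cq}, this description uses the parametrization of Minty~\cite{Min62}, in the spirit of the approximation of convex bodies by polytopes~\cite{Dud74,BI75}. For Theorem~\ref{thm:gen}, it uses spherical caps, as in beamforming with limited feedback~\cite{MSEA03}.

\subsection{Paper organization}

Section~\ref{sec:not} collects notation and entropic facts. Section~\ref{sec:cap} defines the two capacities and proves three elementary bounds on them. Section~\ref{sec:main} contains the two extremal laws, and Section~\ref{sec:spin} treats the spin example. Two geometric lemmas are proved in the appendices.

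\section{Notation and Preliminaries}\label{sec:not}

\subsection{Quantum states and channels}

All systems are finite dimensional, and $\log$ means $\log_2$. For a unit vector $|\phi\rangle$, we write $\phi=\proj{\phi}$. Two pure states satisfy $1-\Tr[u\phi]=\frac12\|u-\phi\|_2^2$.

A \emph{memory cell} is a finite set of channels $\cN=\{\cN^x_{A\to B}\}_{x\in\mathcal X}$, and $d\coloneqq\dim A$. Fix an orthonormal basis $\{|y\rangle\}_{y\in\cY}$ of $A$. The cell is \emph{jointly classical--quantum} (cq) if there are states $\omega^{x,y}_B$ such that
\begin{equation}
\cN^x(\rho)=\sum_{y\in\cY}\langle y|\rho|y\rangle\,\omega^{x,y}\qquad\forall x\in\mathcal X.
\end{equation}
We then write $C_y$ for the Holevo capacity of $x\mapsto\omega^{x,y}$.

\subsection{Entropies and their properties}

We write $S$ for both the Shannon and the von Neumann entropy, $h_2$ for the binary entropy, $I$ for the mutual information, and $D$ for the Umegaki relative entropy. Besides data processing and joint convexity, we use the following standard facts.
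\begin{itemize}
\item An ensemble $\{p(w),\rho^w_B\}$ with average $\bar\rho$ satisfies, for every state $\sigma$,
\begin{equation}\label{eq:donald}
\sum_wp(w)D(\rho^w\Vert\sigma)=I(W;B)+D(\bar\rho\Vert\sigma).
\end{equation}
\item If $\rho\le K\sigma$, then $D(\rho\Vert\sigma)\le\log K$.
\item If $Y$ is classical and takes $d$ values, then
\begin{equation}\label{eq:cond}
|I(W;B|Y)-I(W;B)|\le\log d.
\end{equation}
\item Every distribution $p$ and real function $c$ satisfy the Gibbs inequality
\begin{equation}\label{eq:gibbs}
S(p)\le\sum_\theta p(\theta)c(\theta)+\log\sum_\theta2^{-c(\theta)}.
\end{equation}
Likewise, $S(\rho)\le\Tr[\rho C]+\log\Tr[2^{-C}]$ for Hermitian $C$.
\end{itemize}

We also use Frenkel's integral formula~\cite{Fre23}, in the form of~\cite[Corollary~2.3]{HT24}:
\begin{equation}\label{eq:frenkel}
(\ln2)D(\rho\Vert\sigma)=\int_1^\infty\left(\frac{\Tr(\rho-s\sigma)_+}{s}+\frac{\Tr(\sigma-s\rho)_+}{s^2}\right)ds,
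\end{equation}
where $(\cdot)_+$ denotes the positive part.

\begin{lemma}\label{lem:dom}
Let $\alpha,\beta,\rho,\sigma$ be states with $\alpha\ge t\rho$ and $\beta\le K\sigma$, where $0<t\le1$. Then
\begin{equation}
D(\alpha\Vert\beta)\ge t\,[D(\rho\Vert\sigma)-\log K]-\log e.
\end{equation}
\end{lemma}
\begin{proof}
Let $J(\rho\Vert\sigma)$ be the integral of the first term in~\eqref{eq:frenkel}, so that $J\le(\ln2)D\le J+1$. Taking traces gives $K\ge1$. Since $\Tr(\cdot)_+$ is monotone,
\begin{equation}
J(\alpha\Vert\beta)\ge\int_1^\infty\Tr(t\rho-sK\sigma)_+\frac{ds}{s}
=t\int_{K/t}^\infty\Tr(\rho-s\sigma)_+\frac{ds}{s}\ge t\left[J(\rho\Vert\sigma)-\ln\frac Kt\right].
\end{equation}
The claim follows because $t(1-\ln t)\le1$.
\end{proof}

\section{Adaptive and non-adaptive reading capacities}\label{sec:cap}

We use the model of~\cite{DW19,SHW26}. A message $m\in\mathcal M$ is stored as channels $\cN^{x_1(m)},\ldots,\cN^{x_n(m)}$. The reader prepares a state on $Q_1A_1$ and sends $A_i$ through the $i$th channel. Between uses, the reader applies arbitrary channels $Q_iB_i\to Q_{i+1}A_{i+1}$, and finally measures $Q_nB_n$. The protocol is \emph{non-adaptive} if the reader instead prepares one arbitrary state on $QA^n$ and measures $QB^n$.

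Let $H$ be a Hamiltonian on $A$, and let $E_-$ be its least eigenvalue. A protocol obeys the budget $E\ge E_-$ if
\begin{equation}
\frac1n\sum_{i=1}^n\Tr[H\rho^m_{A_i}]\le E\qquad\forall m\in\mathcal M,
\end{equation}
where $\rho^m_{A_i}$ is the state of the $i$th probe given the message $m$.

\begin{definition}
The reading capacity $R_{H,E}(\cN)$ is the supremum of the rates $\liminf_n\frac1n\log|\mathcal M_n|$ of codes and protocols that obey the budget $E$ and whose worst-case error tends to zero. The capacity $\Rna_{H,E}(\cN)$ is defined in the same way with non-adaptive protocols. Without an energy constraint, we write $R(\cN)$ and $\Rna(\cN)$.
\end{definition}

It is useful to imagine a reader whose probe may depend on the letter being read. An \emph{informed ensemble} is a finite family $\{p(w),x_w,\rho_w\}$ of positive probabilities, letters, and probe states with $\sum_wp(w)\Tr[H\rho_w]\le E$. Its \emph{value} is $I(W;B)$ for the output states $\cN^{x_w}(\rho_w)$. Decomposing each $\rho_w$ as a mixture, and adding the index of the term to $W$, preserves the energy and does not decrease the value.

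The next lemma also covers the unconstrained case, by taking $H=0$ and $E=0$. Part (b) uses the amortization argument of~\cite{BHLS03,DW19}.

\begin{lemma}\label{lem:basic}
Every memory cell has the following properties.
\begin{enumerate}
\item[(a)] Let $(U,X)$ be finitely valued random variables, and let $\rho_u$ be states with $\Ex\Tr[H\rho_U]\le E$. Then $\Rna_{H,E}(\cN)\ge I(X;B|U)$, where $B$ is in the state $\cN^X(\rho_U)$.
\item[(b)] $R_{H,E}(\cN)\le\sup I(W;B)+2\log d$, where the supremum is over informed ensembles.
\item[(c)] Suppose that $\mu\ge0$ and that, for every state $\rho$ and distribution $p$,
\begin{equation}
S(\rho)+S\Big(\sum_xp(x)\cN^x(\rho)\Big)\le\lambda+\mu\Tr[H\rho].
\end{equation}
Then $\Rna_{H,E}(\cN)\le\lambda+\mu E$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $u$, probe $\lfloor n\Pr[U=u]\rfloor$ cells with $\rho_u$ and apply the coding theorem of~\cite{Hol98,SW97} to this block. Probe the remaining cells with a ground state of $H$.

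For (b) and (c), let $M$ be a uniform message. By Fano's inequality, it suffices to bound the mutual information per cell between $M$ and the reader's final system.

(b) Consider one channel use $QA\to QB$, with letter $X=x_i(M)$. Data processing gives $I(M;QB|X)\le I(M;QA|X)$. Therefore
\begin{align}
I(M;QB)-I(M;QA)&\le I(X;QB)-I(X;QA)\le I(X;B|Q)\\
&\le I(X;B)+I(Q;B|X)\le I(X;B)+2\log d,
\end{align}
where the last step uses $I(Q;B|X)\le I(Q;A|X)\le2\log d$. The initial information is zero, and the intermediate channels do not increase it. Hence the final information per cell is at most $\frac1n\sum_iI(X_i;B_i)+2\log d$. Let $T$ be uniform on $\{1,\ldots,n\}$, let $W=(T,X_T)$, and let $\rho_{(i,x)}$ be the state of $A_i$ given $X_i=x$. This is an informed ensemble, and its value is at least $\frac1n\sum_iI(X_i;B_i)$.

(c) We may take the probe state on $QA^n$ to be pure. Then $S(Q)=S(A^n)$, so that
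\begin{equation}
I(M;QB^n)\le S(QB^n)\le\sum_i[S(A_i)+S(B_i)].
\end{equation}
The state of $A_i$ does not depend on $M$. Thus the hypothesis applies to each term, and the sum is at most $n(\lambda+\mu E)$.
\end{proof}

\section{The largest advantage of adaptivity}\label{sec:main}

\subsection{Jointly classical--quantum channels under an energy constraint}

Write $H_{yy'}=\langle y|H|y'\rangle$ and $E_+\coloneqq\max_yH_{yy}$. Note that $E_+$ is the largest diagonal entry of $H$, not its largest eigenvalue. We first record the cases without an advantage, which follow quickly from a converse in~\cite{SHW26}.

\begin{proposition}\label{prop:diag}
Let $\cN$ be jointly cq and let $E\ge E_-$. If $H$ is diagonal or $E\ge E_+$, then
\begin{equation}\label{eq:diag}
R_{H,E}(\cN)=\Rna_{H,E}(\cN)=\max\Big\{\sum_yq(y)C_y:\ \sum_yq(y)H_{yy}\le E\Big\},
\end{equation}
where $q$ ranges over probability distributions on $\cY$.
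\end{proposition}
\begin{proof}
Achievability is Lemma~\ref{lem:basic}(a) with basis states as probes. By~\cite[Proposition~2]{SHW26}, all states $\sigma^y$ satisfy
\begin{equation}
R_{H,E}(\cN)\le\sup_{\rho:\Tr[H\rho]\le E}\sum_y\langle y|\rho|y\rangle\max_xD(\omega^{x,y}\Vert\sigma^y).
\end{equation}
We can choose $\sigma^y$ so that the maximum over $x$ equals $C_y$~\cite{SW01}. Under either hypothesis, the right-hand side then equals that of~\eqref{eq:diag}.
\end{proof}

\medskip

For the remaining cases, join distinct $y,y'\in\cY$ by an edge whenever $H_{yy'}\ne0$. Let $\cY_j$ be the connected components of this graph, so that $H=\bigoplus_jH_j$, and set
\begin{equation}
k_j\coloneqq|\cY_j|,\qquad e_j^-\coloneqq\lambda_{\min}(H_j),\qquad e_j^+\coloneqq\max_{y\in\cY_j}H_{yy}.
\end{equation}
For $E_-<E<E_+$, define the following linear program over probability vectors $\pi$:
\begin{equation}\label{eq:kappa}
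\kappa_H(E)\coloneqq\max\Big\{\sum_j\pi_j\frac{k_j-1}{2}:\ \sum_j\pi_je_j^-\le E\le\sum_j\pi_je_j^+\Big\}.
\end{equation}
The largest gain at capacity at most $L$ is
\begin{equation}
\Delta_{H,E}(L)\coloneqq\sup\left\{R_{H,E}(\cN)-\Rna_{H,E}(\cN):\ \cN\text{ jointly cq},\ R_{H,E}(\cN)\le L\right\}.
\end{equation}
Here the input system and its basis are fixed, while the alphabet and the output system are arbitrary.

\begin{theorem}\label{thm:cq}
Suppose that $H$ is not diagonal and that $E_-<E<E_+$. Then $\kappa_H(E)>0$, and as $L\to\infty$,
\begin{equation}
(\kappa_H(E)-o(1))\log L\le\Delta_{H,E}(L)\le\kappa_H(E)\log L+O(1).
\end{equation}
If the graph of $H$ is connected, then $\Delta_{H,E}(L)=\frac{d-1}{2}\log L+O(1)$. The error terms depend on $H$ and $E$.
\end{theorem}

The lower bound needs many probes, each of which is the unique ground state of $H-V$ for some diagonal $V$. The following lemma, proved in Appendix~\ref{app:ground}, supplies them.

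\begin{lemma}\label{lem:ground}
For every $H$ and $\delta>0$, there are $b,c,\gamma>0$ with the following property. For each component $j$, each sign $\pm$, and each $r\in(0,1]$, there is a set of $\lceil cr^{-(k_j-1)}\rceil$ pure states with pairwise $\|\cdot\|_2$-distances at least $r$. Each member $\phi$ satisfies $|\Tr[H\phi]-e_j^\pm|\le\delta$ and has a real diagonal operator $V$ such that
\begin{equation}\label{eq:ground}
\|V\|_\infty\le b,\qquad\Tr[V\phi]=\Tr[H\phi],\qquad H-V\ge\gamma(I-\phi).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:cq}]
\emph{Positivity.} Some component $j$ has $k_j\ge2$. For it, $e_j^-<e_j^+$, because a positive semidefinite matrix with zero diagonal vanishes. Write $E$ as a convex combination of $(e_j^-+e_j^+)/2$, $E_-$, and $E_+$, with positive weight on the first. Assign these weights to $j$ and to components attaining $E_-$ and $E_+$. The resulting $\pi$ has positive objective and satisfies both constraints in~\eqref{eq:kappa} strictly. By convexity, such strictly feasible vectors are dense in the feasible set.

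\emph{Upper bound.} Let $L\ge1$, let $R_{H,E}(\cN)\le L$, and put $\eta\coloneqq(E-E_-)/(E_+-E_-)$. The reader may probe a fraction $\eta$ of the cells with $|y\rangle$ and the rest with a ground state. Hence $C_y\le L/\eta$ for every $y$.

Take any informed ensemble. Removing the coherences of $\rho_w$ between different components changes neither the outputs nor the energy. After refining the ensemble, we may therefore assume that each $\rho_w$ is supported on one component $J(w)$. Let $\pi_j\coloneqq\Pr[J=j]$, so that $\sum_j\pi_je_j^-\le E$. Let $Y$ be the outcome of the measurement inside the channel. By~\eqref{eq:cond},
\begin{equation}\label{eq:WBY}
I(W;B)\le I(W;B|Y)+\log d.
\end{equation}
If $\sum_j\pi_je_j^+<E$, then $\Ex H_{YY}<E$. In this case Lemma~\ref{lem:basic}(a), with $U=Y$ and basis states as probes, gives $I(W;B)\le\Rna_{H,E}(\cN)+\log d$, which suffices. We may thus assume that $\pi$ is feasible in~\eqref{eq:kappa}.

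Define vectors $q_w,g_w\in\mathbb R^{\cY}$ by
\begin{equation}
q_w(y)\coloneqq\langle y|\rho_w|y\rangle,\qquad g_w(y)\coloneqq D(\omega^{x_w,y}\Vert\bar\omega^y),\qquad\bar\omega^y\coloneqq\sum_wp(w)\omega^{x_w,y}.
\end{equation}
Then $g_w(y)\ge0$ and $\Ex g_W(y)\le C_y\le L/\eta$. By~\eqref{eq:donald},
\begin{equation}\label{eq:lin}
I(W;B|Y)\le\Ex\langle q_W,g_W\rangle.
\end{equation}

We now sort the values of $W$ into classes, and use a single probe for each class. Let $T_j$ be the $(k_j-1)$-dimensional space of real vectors that are supported on $\cY_j$ and sum to zero. Let $\Pi_j$ be the orthogonal projection onto $T_j$, and set
\begin{equation}
v_w\coloneqq\Pi_{J(w)}(q_w+g_w/L),\qquad\text{so that}\qquad\Ex\|v_W\|_2\le1+d/\eta.
\end{equation}
In orthonormal coordinates, tile each $T_j$ by the standard grid of cubes of side $L^{-1/2}$. Let $U$ record $J(W)$ and the cube that contains $v_W$.

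Given $J=j$, the cube is specified by $k_j-1$ integers, each of modulus at most $\sqrt L(\|v_W\|_2+1)$. Since $\sum_{i\in\mathbb Z}e^{-|i|/\sqrt L}\le3\sqrt L$, applying~\eqref{eq:gibbs} to each of these integers gives
\begin{equation}\label{eq:SU}
S(U)\le\log d+\sum_j\pi_j(k_j-1)\log(3\sqrt L)+d\Big(2+\frac d\eta\Big)\log e\le\kappa_H(E)\log L+O(1).
\end{equation}

Let $\bar\rho_u\coloneqq\Ex[\rho_W|U=u]$, and let $\bar q_u$ be its diagonal. These probes have the same average energy as the ensemble. Let $Y'$ and $B'$ be the outcome and the output when the letter $x_W$ is probed with $\bar\rho_U$. Given $U$, the outcome $Y'$ is independent of $W$, and $B'$ depends on $W$ only through $x_W$. Put $\bar\omega^y_u\coloneqq\Ex[\omega^{x_W,y}|U=u]$. Then
\begin{align}
\Rna_{H,E}(\cN)+\log d&\ge I(W;B'|UY')\\
&=\Ex\langle\bar q_U,g_W\rangle-\Ex D(\bar\omega_U^{Y'}\Vert\bar\omega^{Y'})\\
&\ge\Ex\langle\bar q_U,g_W\rangle-S(U).\label{eq:na}
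\end{align}
The first line follows from Lemma~\ref{lem:basic}(a) and~\eqref{eq:cond}, the second from~\eqref{eq:donald}, and the third from $\bar\omega^y_u\le\bar\omega^y/\Pr[U=u]$.

It remains to compare~\eqref{eq:lin} with~\eqref{eq:na}. Set
\begin{equation}
a\coloneqq q_W-\bar q_U,\qquad a'\coloneqq\Pi_J(g_W-\Ex[g_W|U])/L.
\end{equation}
We have $a\in T_J$ and $\Ex[a|U]=0$. Moreover, $a+a'=v_W-\Ex[v_W|U]$ is a difference of two points of one cube, so $\|a+a'\|_2^2\le d/L$. Hence
\begin{equation}\label{eq:minty}
\Ex\langle q_W-\bar q_U,g_W\rangle=L\,\Ex\langle a,a'\rangle\le\frac L4\,\Ex\|a+a'\|_2^2\le\frac d4.
\end{equation}
Combining~\eqref{eq:WBY}, \eqref{eq:lin}, \eqref{eq:na}, and~\eqref{eq:minty}, we obtain
\begin{equation}
I(W;B)\le\Rna_{H,E}(\cN)+S(U)+2\log d+d/4.
\end{equation}
The upper bound now follows from~\eqref{eq:SU} and Lemma~\ref{lem:basic}(b).

\emph{Lower bound.} Fix a strictly feasible $\pi$, and choose $\delta>0$ such that
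\begin{equation}
\sum_j\pi_je_j^-+\delta<E<\sum_j\pi_je_j^+-\delta.
\end{equation}
For a positive integer $\ell$, apply Lemma~\ref{lem:ground} with $r=\ell^{-1/2}$. Index the resulting sets by disjoint sets $\Theta_j^\pm$, with union $\Theta$. Write $\phi_\theta$ and $V_\theta$ for the states and their diagonal operators.

Let $p^\pm$ be the distribution that draws $j$ from $\pi$ and then $\theta$ uniformly from $\Theta_j^\pm$. The mean energy of $\phi_\theta$ is below $E$ under $p^-$ and above $E$ under $p^+$. Some mixture $p^*$ of the two therefore has mean energy exactly $E$. By concavity of the entropy,
\begin{equation}\label{eq:pstar}
S(p^*)\ge\sum_j\pi_j\frac{k_j-1}{2}\log\ell+\log c.
\end{equation}

Let $\beta\coloneqq1/(2b)$ and $a_\theta(y)\coloneqq\frac12+\beta\langle y|V_\theta|y\rangle\in[0,1]$. Define a jointly cq cell with letters $x=(\theta,\theta',z)\in\Theta^2\times\{0,1\}^\ell$ by
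\begin{equation}
\omega^{x,y}\coloneqq\proj\theta\otimes\phi_{\theta'}\otimes\big[a_\theta(y)\proj z+(1-a_\theta(y))\proj\perp\big].
\end{equation}
We call the three registers the label, the key, and the payload. The symbol $\perp$ is an erasure.

Consider the following adaptive scheme on cells $0,\ldots,n$. The first part of the message is a sequence $\theta_1,\ldots,\theta_N$ that contains each $\theta$ exactly $\lfloor np^*(\theta)\rfloor$ times. There are $2^{nS(p^*)-o(n)}$ such sequences. For $i\le N$, cell $i$ stores $(\theta_i,\theta_{i+1},z_i)$, with $\theta_0$ and $\theta_{N+1}$ fixed. The reader probes each cell $i\in\{1,\ldots,N\}$ with the key from cell $i-1$, and all other cells with a ground state. The budget is obeyed for every message.

The labels reveal the whole sequence. The payloads arrive independently, with probabilities $\frac12+\beta\Tr[H\phi_{\theta_i}]$ by~\eqref{eq:ground}. We encode the second part of the message in the payloads, using a separate erasure code for the positions carrying each label. This gives
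\begin{equation}\label{eq:adlow}
R_{H,E}(\cN)\ge S(p^*)+\ell\left(\tfrac12+\beta E\right).
\end{equation}

To bound the non-adaptive capacity, take any probe $\rho$ and any distribution on letters, with marginal $p$ on $\theta$. By subadditivity, then~\eqref{eq:ground} and~\eqref{eq:gibbs}, the average output satisfies
\begin{align}
S(B)&\le S(p)+\log d+1+\ell\sum_\theta p(\theta)\left(\tfrac12+\beta\Tr[V_\theta\rho]\right)\\
&\le\log d+1+\ell\left(\tfrac12+\beta\Tr[H\rho]\right)+\log Z(\rho),
\end{align}
where $Z(\rho)\coloneqq\sum_{\theta\in\Theta}2^{-\beta\gamma\ell(1-\Tr[\rho\phi_\theta])}$. The function $Z$ is convex, so its maximum is attained at a pure state $u$. Comparing volumes in the $d^2$-dimensional space of Hermitian matrices, each $\Theta_j^\pm$ has at most $(2i+3)^{d^2}$ states within distance $(i+1)r$ of $u$. There are at most $2d$ of these sets, and $\ell r^2=1$. Thus
\begin{equation}
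Z(\rho)\le2d\sum_{i=0}^\infty(2i+3)^{d^2}2^{-\beta\gamma i^2/2},
\end{equation}
which is finite and independent of $\ell$. Since $S(\rho)\le\log d$, Lemma~\ref{lem:basic}(c) gives
\begin{equation}
\Rna_{H,E}(\cN)\le\ell\left(\tfrac12+\beta E\right)+O(1).
\end{equation}

By~\eqref{eq:pstar} and~\eqref{eq:adlow}, the gain is at least $\sum_j\pi_j\frac{k_j-1}{2}\log\ell-O(1)$. Also, $R_{H,E}(\cN)\le\log|\mathcal X|=\ell+O(\log\ell)$, so we may take $\ell=\lfloor L/2\rfloor$ for large $L$. Letting $\pi$ approach an optimizer of~\eqref{eq:kappa} proves the lower bound. If the graph is connected, the only vector $\pi$ is itself strictly feasible, and the error is $O(1)$.
\end{proof}

\medskip

Proposition~\ref{prop:diag} and Theorem~\ref{thm:cq} together answer the question of~\cite{SHW26}.

\begin{corollary}
Let $E>E_-$. Then $R_{H,E}(\cN)=\Rna_{H,E}(\cN)$ holds for every jointly cq cell if and only if $H$ is diagonal in the measured basis or $E\ge E_+$.
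\end{corollary}

For example, take a qubit that is measured in the $\sigma^z$ basis, with $H=(I-\sigma^x)/2$. The largest gain is $\frac12\log L+O(1)$ for each $E\in(0,1/2)$, and it is zero for $E\ge1/2$.

\subsection{Arbitrary channels without an energy constraint}

For $d\ge2$ and $L\ge0$, define
\begin{equation}
G_d(L)\coloneqq\max_{0\le t<1}t\,[L+(d-1)\log(1-t)].
\end{equation}
This function has a simple interpretation. An encoder gives up $-(d-1)\log(1-t)$ of its $L$ bits by using only letters whose keys have fidelity at least $t$ with a fixed probe. That probe then opens a fraction $t$ of the cells. The next theorem shows that this rate can be matched for every cell, and cannot be exceeded for some, up to $O(\log d)$.

\begin{theorem}\label{thm:gen}
Every memory cell of input dimension $d\ge2$ satisfies
\begin{equation}\label{eq:genlow}
\Rna(\cN)\ge G_d(R(\cN))-3\log d-2.
\end{equation}
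Conversely, for every $d\ge2$ and $L>0$, there is a cell of entanglement-breaking channels with input dimension $d$ such that
\begin{equation}\label{eq:genup}
R(\cN)\ge L,\qquad\Rna(\cN)\le G_d(L)+5\log d+4.
\end{equation}
This cell has $\lceil2^L\rceil^2$ letters, and its adaptive rate $L$ is achieved with zero error.
\end{theorem}

The construction uses a well-spread set of keys, obtained in Appendix~\ref{app:spread}.

\begin{lemma}\label{lem:spread}
Let $d\ge2$, $L>0$, $N=\lceil2^L\rceil$, and $G=G_d(L)+1$. Put $\varphi(t)=2^{-G/t}$, with $\varphi(0)=0$. There are pure states $\phi_1,\ldots,\phi_N$ on $\mathbb C^d$ such that $\sum_\theta\varphi(\Tr[u\phi_\theta])\le4d^2$ for every pure state $u$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Take an informed ensemble, refined so that its probes $\phi_w$ are pure. Write $\cN_w\coloneqq\cN^{x_w}$ and $\sigma\coloneqq\sum_wp(w)\cN_w(I/d)$. Fix $t\in(0,1)$ and let $c\coloneqq(1-t)^{-(d-1)}$.

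The cap $\{u\text{ pure}:\Tr[u\phi_w]\ge t\}$ has Haar measure $1/c$. Given $W=w$, draw a pure state $U$ uniformly from this cap. The operator $\Ex[U|w]$ commutes with every unitary that fixes $\phi_w$, so $\Ex[U|w]\ge t\phi_w$.

Let $f$ be the density of $U$ with respect to Haar measure. Then $\Ex[1/f(U)]\le1$ and $p(w|u)\le c\,p(w)/f(u)$. Since $u\le I$,
\begin{equation}
\sigma_u\coloneqq\sum_wp(w|u)\cN_w(u)\le\frac{cd}{f(u)}\,\sigma.
\end{equation}
Consequently $\Ex[\sigma_U|w]\le K_w\sigma$, where $K_w\coloneqq cd\,\Ex[1/f(U)|w]$ and $\Ex K_W\le cd$.

For each $u$, the fixed probe $u$ achieves the Holevo information $\sum_wp(w|u)D(\cN_w(u)\Vert\sigma_u)$. Averaging over $u$, we find
\begin{align}
\Rna(\cN)&\ge\Ex D(\cN_W(U)\Vert\sigma_U)\\
&\ge\sum_wp(w)D\big(\cN_w(\Ex[U|w])\,\big\Vert\,\Ex[\sigma_U|w]\big)\\
&\ge t\sum_wp(w)\big[D(\cN_w(\phi_w)\Vert\sigma)-\log K_w\big]-\log e\\
&\ge t\,[I(W;B)-\log(cd)]-\log e.
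\end{align}
The second inequality is joint convexity, and the third is Lemma~\ref{lem:dom}. The last follows from~\eqref{eq:donald} and Jensen's inequality. By Lemma~\ref{lem:basic}(b), the supremum of $I(W;B)$ is at least $R(\cN)-2\log d$. Optimizing over $t$ gives~\eqref{eq:genlow}.

For the converse, take the states of Lemma~\ref{lem:spread}. For $\theta,\theta'\in\{1,\ldots,N\}$, define
\begin{equation}
\cN^{(\theta,\theta')}(\rho)\coloneqq\big(\Tr[\phi_\theta\rho]\proj\theta+\Tr[(I-\phi_\theta)\rho]\proj\perp\big)_Z\otimes\phi_{\theta'}.
\end{equation}
These channels are entanglement breaking. Store $(\theta_i,\theta_{i+1})$ in cell $i$, and probe every cell after the first with the key from the preceding one. This reads $\theta_2,\ldots,\theta_n$ without error, so $R(\cN)\ge\log N\ge L$.

Now take any distribution on letters, with marginal $p$ on $\theta$, and a pure probe $u$. Put $t_\theta\coloneqq\Tr[u\phi_\theta]$ and $P\coloneqq\sum_\theta p(\theta)t_\theta$. Summing over $\theta$ with $p(\theta)t_\theta>0$, the log-sum inequality gives
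\begin{equation}
\sum_\theta p(\theta)t_\theta\log\frac{\varphi(t_\theta)}{p(\theta)t_\theta}\le P\log\frac{4d^2}{P}.
\end{equation}
Because $-t\log\varphi(t)=G$, it follows that $S(Z)\le G+\log(4d^2)+h_2(P)$. A general probe $\rho$ is a mixture of $d$ pure states, which adds at most $\log d$ to this bound. The key and $\rho$ each have entropy at most $\log d$. Therefore
\begin{equation}
S(\rho)+S(B)\le G+5\log d+3,
\end{equation}
and Lemma~\ref{lem:basic}(c) gives~\eqref{eq:genup}.
\end{proof}

\begin{remark}
The rate in~\eqref{eq:genlow} is achieved by repeating one pure probe, with no reference system. The optimal single-letter achievable rate studied in~\cite{DW19,SHW26} therefore also yields an upper bound on the adaptive capacity, by inverting $G_d$.
\end{remark}

\begin{corollary}
The following statements hold without an energy constraint.
\begin{enumerate}
\item[(i)] For every $d\ge2$, some cell of input dimension $d$ has $\Rna\le6\log d+4$ and $R\ge\sqrt{(d-1)\log d}$. Every sequence of cells with $\Rna=O(\log d)$ has $R=O(\sqrt{d\log d})$.
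\item[(ii)] For fixed $d\ge2$, the supremum of $R-\Rna$ over cells with $R\le L$ is $(d-1)\log L+O(1)$ as $L\to\infty$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Since $\log(1-t)\le-t$, we have $G_d(L)\le L^2/(4(d-1))$, which gives the first claim. For $t\le1/2$, we have $\log(1-t)\ge-2t$. Choosing $t=\min\{L/(4(d-1)),1/2\}$ gives $G_d(L)\ge\min\{L^2/(8(d-1)),L/4\}$, and the second claim follows from~\eqref{eq:genlow}.

(ii) The function
\begin{equation}
L-G_d(L)=\min_{0<s\le1}\,[sL-(1-s)(d-1)\log s]
\end{equation}
is nondecreasing. Choosing $s=1/L$ bounds it above by $(d-1)\log L+1$. It is at least $(d-1)\log L-O(1)$, because $s\log s$ and $sL-(d-1)\log(sL)$ are bounded below. Now use~\eqref{eq:genlow}, and use~\eqref{eq:genup} with $L/2-1$ in place of $L$, so that $\log|\mathcal X|\le L$.
\end{proof}

\section{Spins in a transverse field}\label{sec:spin}

For a fixed Hamiltonian and budget, the gain in Theorem~\ref{thm:cq} is of lower order than $L$. This changes when the probe grows. Consider $m$ spins that are measured in the $\sigma^z$ basis, with outcomes $y\in\{\pm1\}^m$, and let
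\begin{equation}\label{eq:field}
H=\sum_{i=1}^m\frac{I-\sigma^x_i}{2}.
\end{equation}

\begin{theorem}\label{thm:spin}
Let $L\ge2$ be an integer, let $m=3L^3$, and let $H$ be as in~\eqref{eq:field}. There is a jointly cq cell with $4^L$ letters such that, for every $E\in[1/L,1]$,
\begin{equation}
\Rna_{H,E}(\cN)\le300\,E\log^2L,\qquad R_{H,E}(\cN)\ge\frac{EL}{26\log L}.
\end{equation}
The adaptive rate is achieved with two rounds of parallel probing. In particular, for $E=L^{-1/2}$ and $L\to\infty$, the first capacity tends to zero and the second tends to infinity.
\end{theorem}
\begin{proof}
Choose $\Theta\subset\{\pm1\}^m$ with $|\Theta|=2^L$ and $|\langle\theta,\theta'\rangle|\le m/L$ for distinct members. Such a set exists: by Hoeffding's inequality, a random choice fails with probability at most $4^Le^{-3L/2}<1$. Put $s\coloneqq\sqrt{8\ln L}$ and $b\coloneqq2s/\sqrt m\le1$, and define
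\begin{equation}
T_\theta\coloneqq\{y:\langle\theta,y\rangle\ge s\sqrt m\},\qquad
|\phi_\theta\rangle\coloneqq\bigotimes_{i=1}^m\sum_{y_i=\pm1}\sqrt{\frac{1+b\theta_iy_i}{2}}\,|y_i\rangle.
\end{equation}
The letters are pairs $(\theta,\theta')\in\Theta^2$. The output is $\proj\theta\otimes\phi_{\theta'}$ if $y\in T_\theta$, in which case we say that the cell opens. Otherwise, it is an orthogonal erasure state.

\emph{Adaptive rate.} Every key has energy $E_{\mathrm k}=m(1-\sqrt{1-b^2})/2$, and $8\ln L\le E_{\mathrm k}\le16\ln L$. With probe $\phi_\theta$, the variable $\langle\theta,y\rangle$ has mean $2s\sqrt m$. Hoeffding's inequality gives $\Pr[y\notin T_\theta]\le e^{-s^2/2}=L^{-4}$.

Fix $\theta_0\in\Theta$, and store a symbol $\theta$ in a pair of cells as $(\theta_0,\theta)$ and $(\theta,\theta_0)$. Probe the first cell with $\phi_{\theta_0}$. If it opens, probe the second with the key that it returns. Otherwise, use the ground state and declare an erasure. This realizes an erasure channel on $\Theta$ with success probability at least $1-2L^{-4}\ge7/8$, at energy at most $2E_{\mathrm k}$.

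Use $\lfloor nE/(2E_{\mathrm k})\rfloor\le n/2$ pairs, and probe all other cells with the ground state. An erasure code then achieves a rate of at least $\frac78EL/(32\ln L)\ge EL/(26\log L)$. All first cells can be probed in one round, and all second cells in another.

\emph{Non-adaptive bound.} Let $\rho$ be any probe, with energy $\xi$ and outcome distribution $q$. Let $\nu$ be the uniform distribution, and let $y^i$ denote $y$ with its $i$th entry flipped. Gross's logarithmic Sobolev inequality on the cube~\cite{Gro75} states that
\begin{equation}
(\ln2)D(q\Vert\nu)\le\sum_{i=1}^m\Big(1-\sum_y\sqrt{q(y)q(y^i)}\Big).
\end{equation}
The right-hand side is at most $2\xi$, because $|\langle y|\rho|y^i\rangle|\le\sqrt{q(y)q(y^i)}$.

Let $F\subset\Theta$ consist of the $L$ indices with the largest values of $q(T_\theta)$. If $F'\subseteq F$ has $r\ge1$ members, then $\|\sum_{\theta\in F'}\theta\|_2^2\le2rm$. Hoeffding's inequality therefore gives
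\begin{equation}
\nu\Big(\bigcap_{\theta\in F'}T_\theta\Big)\le\exp\Big(-\frac{r^2s^2m}{4rm}\Big)=L^{-2r}.
\end{equation}
Expanding $\prod_{\theta\in F}(1+(e-1)1_{T_\theta})$, we obtain
\begin{equation}
\Ex_\nu\exp\Big(\sum_{\theta\in F}1_{T_\theta}\Big)\le(1+2L^{-2})^L\le e^{2/L}.
\end{equation}
The variational formula for the relative entropy now yields
\begin{equation}
\sum_{\theta\in F}q(T_\theta)\le\tau\coloneqq2\xi+2/L.
\end{equation}
Thus $q(T_\theta)\le\tau$ for all $\theta$, and $q(T_\theta)\le\tau/L$ for $\theta\notin F$. For any distribution on letters, the cell opens with probability $P\le\tau$. It opens with $\theta\notin F$ with probability at most $\tau/L$.

The Gibbs inequality with $C=6(\log L)H$ shows that every state of energy $\xi$ has entropy at most
\begin{equation}
6\xi\log L+m\log(1+L^{-6})\le6\xi\log L+2/L.
\end{equation}
In particular, every mixture of keys has entropy at most $68\log^2L$. The Gibbs inequality also gives $h_2(P)\le P\log L+2/L$.

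We bound the output entropy by accounting in turn for whether the cell opens, whether $\theta\in F$, the label within $F$, the label outside $F$, and the key:
\begin{equation}
S(B)\le h_2(P)+P+P\log L+\frac\tau L\cdot L+68P\log^2L.
\end{equation}
Since $6\xi\log L+4/L\le3\tau\log L$, it follows that
\begin{equation}
S(\rho)+S(B)\le75\,\tau\log^2L=150\,(\xi+1/L)\log^2L.
\end{equation}
Lemma~\ref{lem:basic}(c) and $1/L\le E$ complete the proof.
\end{proof}

\section{Discussion}

\textbf{Summary:} An energy constraint can make adaptivity useful even when every channel measures its input in the same basis. If the Hamiltonian is not diagonal in that basis, the most economical probes for different letters can be non-orthogonal. One cell can deliver such a probe exactly, while a classical description of sufficient accuracy costs $\frac12\log L$ bits for each real parameter. For a connected Hamiltonian there are $d-1$ parameters. For arbitrary channels without a constraint there are $2(d-1)$, and the function $G_d$ describes the trade-off at all capacities up to $O(\log d)$.

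\textbf{Future directions:} Theorem~\ref{thm:cq} does not cover the endpoint $E=E_-$, which is of interest when the ground space is degenerate. It also leaves the second-order term open when the graph of $H$ is disconnected.

Our constructions use large alphabets and quantum outputs. It would be useful to know the largest gain for binary cells, and whether adaptivity helps under an energy constraint when the outputs are classical as well. Finally, two rounds suffice in Theorem~\ref{thm:spin}, and we do not know whether every further round can increase the capacity of some cell.

\begin{thebibliography}{99}
\bibitem{Pir11} S.~Pirandola, Quantum reading of a classical digital memory, Phys. Rev. Lett. \textbf{106}, 090504 (2011).
\bibitem{PLGMB11} S.~Pirandola, C.~Lupo, V.~Giovannetti, S.~Mancini, and S.~L.~Braunstein, Quantum reading capacity, New J. Phys. \textbf{13}, 113012 (2011).
\bibitem{DW19} S.~Das and M.~M.~Wilde, Quantum reading capacity: General definition and bounds, IEEE Trans. Inf. Theory \textbf{65}, 7566 (2019), arXiv:1703.03706.
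\bibitem{HHLW10} A.~W.~Harrow, A.~Hassidim, D.~W.~Leung, and J.~Watrous, Adaptive versus nonadaptive strategies for quantum channel discrimination, Phys. Rev. A \textbf{81}, 032339 (2010), arXiv:0909.0256.
\bibitem{LP17} C.~Lupo and S.~Pirandola, Super-additivity and entanglement assistance in quantum reading, Quantum Inf. Comput. \textbf{17}, 611 (2017), arXiv:1603.01433.
\bibitem{PW26} V.~Pascual Abraldes and A.~Winter (2026), as cited in~\cite{SHW26} and reproved there as Theorem~2.
\bibitem{WBHK20} M.~M.~Wilde, M.~Berta, C.~Hirche, and E.~Kaur, Amortized channel divergence for asymptotic quantum channel discrimination, Lett. Math. Phys. \textbf{110}, 2277 (2020).
\bibitem{SaHW22} F.~Salek, M.~Hayashi, and A.~Winter, Usefulness of adaptive strategies in asymptotic quantum channel discrimination, Phys. Rev. A \textbf{105}, 022419 (2022), arXiv:2011.06569.
\bibitem{SHW26} V.~Singh, Z.~Huang, and M.~M.~Wilde, Efficiently computable bounds on the energy-constrained quantum reading capacity, arXiv:2610.08945 (2026).
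\bibitem{BCWW01} H.~Buhrman, R.~Cleve, J.~Watrous, and R.~de~Wolf, Quantum fingerprinting, Phys. Rev. Lett. \textbf{87}, 167902 (2001).
\bibitem{AL14} J.~M.~Arrazola and N.~L\"utkenhaus, Quantum fingerprinting with coherent states and a constant mean number of photons, Phys. Rev. A \textbf{89}, 062305 (2014).
\bibitem{Min62} G.~J.~Minty, Monotone (nonlinear) operators in Hilbert space, Duke Math. J. \textbf{29}, 341 (1962).
\bibitem{Dud74} R.~M.~Dudley, Metric entropy of some classes of sets with differentiable boundaries, J. Approx. Theory \textbf{10}, 227 (1974).
\bibitem{BI75} E.~M.~Bronshtein and L.~D.~Ivanov, The approximation of convex sets by polyhedra, Siberian Math. J. \textbf{16}, 852 (1975).
\bibitem{MSEA03} K.~K.~Mukkavilli, A.~Sabharwal, E.~Erkip, and B.~Aazhang, On beamforming with finite rate feedback in multiple-antenna systems, IEEE Trans. Inf. Theory \textbf{49}, 2562 (2003).
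\bibitem{Fre23} P.~E.~Frenkel, Integral formula for quantum relative entropy implies data processing inequality, Quantum \textbf{7}, 1102 (2023).
\bibitem{HT24} C.~Hirche and M.~Tomamichel, Quantum R\'enyi and $f$-divergences from integral representations, Commun. Math. Phys. \textbf{405}, 208 (2024), arXiv:2306.12343.
\bibitem{BHLS03} C.~H.~Bennett, A.~W.~Harrow, D.~W.~Leung, and J.~A.~Smolin, On the capacities of bipartite Hamiltonians and unitary gates, IEEE Trans. Inf. Theory \textbf{49}, 1895 (2003).
\bibitem{Hol98} A.~S.~Holevo, The capacity of the quantum channel with general signal states, IEEE Trans. Inf. Theory \textbf{44}, 269 (1998).
\bibitem{SW97} B.~Schumacher and M.~D.~Westmoreland, Sending classical information via noisy quantum channels, Phys. Rev. A \textbf{56}, 131 (1997).
\bibitem{SW01} B.~Schumacher and M.~D.~Westmoreland, Optimal signal ensembles, Phys. Rev. A \textbf{63}, 022308 (2001).
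\bibitem{Gro75} L.~Gross, Logarithmic Sobolev inequalities, Amer. J. Math. \textbf{97}, 1061 (1975).
\end{thebibliography}

\appendix

\section{Ground states under diagonal perturbations}\label{app:ground}

In this appendix, we prove Lemma~\ref{lem:ground}. There are finitely many components and signs, so it suffices to find constants for one of each. If $\cY_j=\{y\}$, take $\phi=\proj y$, and let $V$ have entry $H_{yy}$ at $y$ and $E_--1$ elsewhere. Assume from now on that $k\coloneqq k_j\ge2$.

We first show that, for an open dense set of $v\in\mathbb R^{\cY_j}$, no eigenvector of $H_j-\diag v$ has a zero entry. The real polynomial $f(v)\coloneqq\det(H_j-\diag v)$ has degree one in each variable. In a nontrivial factorization of $f$, the two factors would therefore depend on complementary sets of variables. By connectivity, some edge $\{y,y'\}$ joins these sets. The coefficient of $\prod_{z\ne y,y'}v_z$ in $f$ would then be a polynomial in $v_y$ times a polynomial in $v_{y'}$. Up to sign, however, this coefficient is
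\begin{equation}
(H_{yy}-v_y)(H_{y'y'}-v_{y'})-|H_{yy'}|^2,
\end{equation}
which does not factor in this way because $H_{yy'}\ne0$. Hence $f$ is irreducible.

By an invertible linear change of variables, the characteristic polynomial $f(v+\lambda\mathbf 1)$ is irreducible in $\mathbb R[v,\lambda]$. By Gauss's lemma, it is irreducible in $\mathbb R(v)[\lambda]$. It is thus coprime to the characteristic polynomial of each principal submatrix of size $k-1$. The $k$ corresponding resultants are therefore nonzero polynomials in $v$. Call $v$ \emph{generic} if none of them vanishes.

An eigenvector with a zero entry restricts to an eigenvector of one of these submatrices, with the same eigenvalue. This is impossible for generic $v$. All eigenvalues are then also simple, since an eigenspace of dimension at least two contains a nonzero vector with a zero entry.

Next we control the energy. If $\|v\|_\infty<\delta/2$, every ground state $\phi$ of $H_j-\diag v$ satisfies $|\Tr[H\phi]-e_j^-|\le\delta$. For the other sign, choose $y\in\cY_j$ with $H_{yy}=e_j^+$, and let $\mathbf 1_y$ be its indicator vector. If $\|v-M\mathbf 1_y\|_\infty<1$, comparison with the trial vector $|y\rangle$ shows that every ground state satisfies
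\begin{equation}
1-\langle y|\phi|y\rangle\le(2\|H\|_\infty+2)/M.
\end{equation}
For large $M$, this gives $|\Tr[H\phi]-e_j^+|\le\delta$. For either sign, we have a nonempty open set of suitable $v$. Choose a generic $v_0$ in it.

Near $v_0$, the least eigenvalue $\lambda(v)$ of $H_j-\diag v$ and its projection $\phi(v)$ are smooth, and the spectral gap is at least some $\gamma>0$. Suppose that the derivative of $\phi$ at $v_0$ vanishes in a direction $a$. Differentiating $[H_j-\diag v,\phi(v)]=0$ gives $[\diag a,\phi(v_0)]=0$. Since $\phi(v_0)$ has no zero entry, $a$ is constant.

The derivative is thus injective on $\{a:\sum_ya_y=0\}$. Hence $v\mapsto\phi(v)$ is bi-Lipschitz on a small closed $(k-1)$-dimensional ball about $v_0$, which we take inside the open set above. By a volume comparison, there is $c>0$ such that, for every $r\in(0,1]$, the image contains $\lceil cr^{-(k-1)}\rceil$ states at pairwise distances at least $r$.

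For $v$ in this ball, let $V$ equal $\diag v+\lambda(v)I$ on $\cY_j$ and $(E_--\gamma)I$ on the other components. These operators are uniformly bounded. They satisfy $(H-V)\phi(v)=0$ and $H-V\ge\gamma(I-\phi(v))$, which proves~\eqref{eq:ground}.

\section{A well-spread set of keys}\label{app:spread}

In this appendix, we prove Lemma~\ref{lem:spread}. Draw $\phi_1,\ldots,\phi_N$ independently from the Haar measure, and put $\Sigma(u)\coloneqq\sum_\theta\varphi(\Tr[u\phi_\theta])$. For fixed $u$, each overlap has density $(d-1)(1-t)^{d-2}$. Substituting $1-t=e^z$ gives
\begin{equation}
\Ex\Sigma(u)=(d-1)\int_{-\infty}^0F(z)\,dz,\qquad F(z)\coloneqq Ne^{(d-1)z}\,2^{-G/(1-e^z)}.
\end{equation}
The definition of $G$ implies $G/t\ge L+1+(d-1)\log(1-t)$. Since $N\le2^{L+1}$, we have $F\le1$. Moreover,
\begin{equation}
(\ln F)'(z)=d-1-\frac{(G\ln2)\,e^z}{(1-e^z)^2}
\end{equation}
vanishes at a unique $z_*<0$. The factor $(1-e^z)^{-2}$ is increasing. Therefore $(\ln F)'(z_*+a)$ is at most $(d-1)(1-e^a)$ for $0<a<-z_*$, and at least this quantity for $a<0$. Integrating from $z_*$ gives
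\begin{equation}
\ln F(z_*+a)\le(d-1)(1+a-e^a)\le1+a-e^a.
\end{equation}
Since $\int_{\mathbb R}e^{1+a-e^a}da=e$, we conclude that $\Ex\Sigma(u)\le e(d-1)$.

The variable $2^G\Sigma(u)$ is a sum of independent terms in $[0,1]$. Using $e^x\le1+(e-1)x$ on $[0,1]$ and Markov's inequality, we obtain, for every $\Lambda>0$,
\begin{equation}\label{eq:chernoff}
\Pr\big[\Sigma(u)>e(e-1)(d-1)+2^{-G}\Lambda\big]\le e^{-\Lambda}.
\end{equation}
The unit sphere of $\mathbb C^d$ has a $1/(2N)$-net with at most $(1+4N)^{2d}<(5N)^{2d}$ points. Take $\Lambda\coloneqq2d\ln(5N)\le2d(L+3)$. By the union bound, some choice of the states avoids the event in~\eqref{eq:chernoff} at every point of the net.

Because $G\ge1$, we have $|\varphi'|\le4e^{-2}/(G\ln2)<1$. Moving from any unit vector to the nearest point of the net changes each overlap by at most $1/N$, and so changes $\Sigma$ by at most $1$.

Finally, choosing $t=1/2$ in the definition of $G_d$ gives $L+3\le2G+d$. Hence
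\begin{equation}
2^{-G}\Lambda\le2d\,(2G\,2^{-G}+d/2)\le2d\,(1.1+d/2)\le2.1\,d^2.
\end{equation}
Every pure state $u$ therefore satisfies $\Sigma(u)\le4.7(d-1)+2.1\,d^2+1\le4d^2$, as claimed.

\end{document}
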